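\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}
\title{\LARGE\bf Stability of Far-Field Reflectors:\\ A Direct Proof by Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}
We give a short, self-contained proof of the stability theorem of Sun and Zheng for far-field geometric optics approximation sampling: if the target measures converge weakly, then the normalized reflectors converge uniformly. Two reflectors with nearby targets have an approximate common supporting direction at every point, and a telescoping sum then shows that their ratio is almost constant. The proof extracts no subsequence, never differentiates a reflector, and uses no theorem from optimal transport. Uniqueness of the reflector, on which the usual proof depends, becomes a corollary. For nondegenerate sources the same inequalities give a H\"older estimate in the Wasserstein distance.

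\medskip
\noindent{\bf Keywords:} far-field reflector problem, stability, uniqueness, measure transport, Wasserstein distance

\section{Introduction}\label{sec:intro}

A transport-based sampler draws points from a simple source measure and moves them by a map adapted to the target \cite{marzouk}. In the far-field geometric optics approximation sampling (GOAS) of Sun and Zheng \cite{sunzheng}, the map is reflection in a mirror. The mirror is computed from an approximation of the target, so one needs to know that it depends continuously on the target. This is \cite[Theorem~2.4]{sunzheng}, the main theorem behind the well-posedness of the framework and the subject of this paper. The other theorems proved in \cite{sunzheng} are direct error estimates for a particular numerical realization, and we do not revisit them.

The usual proof of such a statement is indirect. Sun and Zheng extract a convergent subsequence by the Arzel\`a--Ascoli theorem. They show that its limit solves the limiting problem, using Kantorovich duality, continuity of the optimal cost, and Wang's equivalence between reflectors and optimal transport \cite{wang2004}. Finally, they quote the uniqueness theorem for reflectors \cite{caffarelli,wang1996,wang2004}. The textbook argument for Kantorovich potentials has the same three stages \cite[Theorem~1.52 and Proposition~7.18]{santambrogio}. The middle stage can be replaced by weak continuity of the reflected measure, but uniqueness must still be proved. This is normally done by differentiating the potentials almost everywhere, either in the domain \cite{santambrogio} or along curves \cite[Theorem~1.2]{fordA}.

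Quantitative estimates offer a second route, under stronger hypotheses. The bounds for potentials in \cite{delalande,hanzhu} concern quadratic costs and source densities bounded above and below. The result of Gallou\"et, M\'erigot and Thibert \cite{gallouet} for the reflector cost assumes that the source and one of the targets have positive $C^{1,1}$ densities.

We compare two reflectors directly, through a function $\Delta(x)$ that measures how far they are from sharing a supporting direction at $x$. The ingredients have precedents. The integral of $\Delta$ is twice the midpoint concavity gap of Han and Zhu, and its bound by the Wasserstein distance is their inequality (2.2) in \cite{hanzhu}; see also \cite{fordB}. They also use joint convexity in a curve parameter and an interpolation parameter, and our inequality \eqref{eq:step} is a three-point inequality of that type. Summing support inequalities along a chain goes back to Rockafellar \cite{rockafellar}, and Ford \cite[Section~1.3]{fordA} does so to compare two potentials of the same transport problem. Our observation is that the difference of the two logarithmic radii, \emph{with one of them shifted by one step}, telescopes with an error controlled by the pointwise values of $\Delta$.

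This has three consequences.
\begin{itemize}
\item The stability theorem follows from two short lemmas. All three stages of the indirect proof disappear, and only one-variable calculus and basic measure theory and topology are used.
\item Uniqueness of the reflector is obtained instead of assumed.
\item The proof is effective, and gives a rate of convergence in the uniform norm.
\end{itemize}

Section~\ref{sec:stability} contains the setting and the proof. Section~\ref{sec:rate} derives the rate, and Section~\ref{sec:conclusion} offers closing remarks. A standard fact about weak convergence is proved in the appendix.

\section{Far-field reflectors and their stability}\label{sec:stability}

After fixing the setting of \cite{sunzheng}, we prove the two comparison lemmas and deduce stability and uniqueness.

\subsection{Reflector geometry and weak solutions}

Distances, balls $B(x,r)$ and Lipschitz constants on $S^n$ refer to the geodesic metric. The input domain $\Omega_I$ is a compact domain in the open upper hemisphere, that is, the closure of a nonempty connected open set $U$. The source measure $\mu_I$ has support $\Omega_I$. We complete it and scale the total energy to $1$. The output domain $\Omega_O$ lies in the lower hemisphere, and $Q:\Omega_O\to\Omega\subset\mathbb R^n$ is a homeomorphism. A target probability measure $\mu_t$ on $\Omega$ has the output measure $\mu_O=(Q^{-1})_\sharp\mu_t$.

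Set
\[
c(x,y):=-\log(1-x\cdot y),
\qquad
L:=\sup_{x\in\Omega_I,\ y\in\Omega_O}\frac1{1-x\cdot y}<\infty .
\]
Since $\log$ is $L$-Lipschitz on $[1/L,\infty)$, the function $c$ is $L$-Lipschitz in each variable on $\Omega_I\times\Omega_O$. If $\xi(t)$ is a unit-speed great-circle arc in $\Omega_I$ and $y\in\Omega_O$, then $q(t)=\xi(t)\cdot y$ satisfies $q''=-q$ and $q^2+(q')^2\le1$. Hence
\begin{equation}\label{eq:second}
\frac{\mathrm d^2}{\mathrm dt^2}\,c(\xi(t),y)
=\frac{-q}{1-q}+\frac{(q')^2}{(1-q)^2}
\le\frac1{1-q}\le L .
\end{equation}

Let $\rho:\Omega_I\to(0,\infty)$, $R_\rho=\{\rho(x)x:x\in\Omega_I\}$ and $u=\log\rho$. A direction $y\in\Omega_O$ is \emph{supporting} at $x$ if some paraboloid $x'\mapsto d/(1-x'\cdot y)$, $d>0$, lies above $\rho$ on $\Omega_I$ and equals $\rho$ at $x$. Equivalently,
\begin{equation}\label{eq:support}
u(x')-u(x)\le c(x',y)-c(x,y)\qquad\text{for all }x'\in\Omega_I .
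\end{equation}
The visibility set $V(B)$ of $B\subset\Omega_O$ consists of the points that have a supporting direction in $B$.

\begin{defn}[Weak reflector]
The surface $R_\rho$ is a weak reflector for a probability measure $\nu$ on $\Omega_O$ if every $x\in\Omega_I$ has a supporting direction and $\mu_I(V(B))=\nu(B)$ for every Borel set $B\subset\Omega_O$.
\end{defn}

For a weak reflector, \eqref{eq:support} shows that $u$ is $L$-Lipschitz. Choose any supporting direction $T(x)$ at each $x$. For a Borel set $B$,
\[
\Omega_I\setminus V(\Omega_O\setminus B)\subset T^{-1}(B)\subset V(B),
\]
and both outer sets have measure $\nu(B)$. Thus $T$ is $\mu_I$-measurable and $T_\sharp\mu_I=\nu$.

\subsection{Dual reflectors and common supporting directions}

Define
\[
v(y):=\min_{x\in\Omega_I}\{c(x,y)-u(x)\},
\qquad
g(x,y):=c(x,y)-u(x)-v(y).
\]
The function $e^v$ is the radius of the dual reflector. As a minimum of $L$-Lipschitz functions, $v$ is $L$-Lipschitz. Moreover $g\ge0$, and $g(x,T(x))=0$ by \eqref{eq:support}.

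Now let $R_\rho$ and $R_{\bar\rho}$ be weak reflectors for $\nu$ and $\bar\nu$. A bar marks the objects that belong to the second one. Put
\[
w:=u-\bar u,
\qquad
\Delta(x):=\inf_{y\in\Omega_O}\{g(x,y)+\bar g(x,y)\}\ge0 .
\]
Then $w$ is $2L$-Lipschitz and $\Delta$ is $4L$-Lipschitz. We also write
\[
W_1(\nu,\bar\nu):=\sup_{\operatorname{Lip}(\varphi)\le1}\int_{\Omega_O}\varphi\diff(\nu-\bar\nu),
\qquad
m(r):=\inf_{x\in\Omega_I}\mu_I(B(x,r)).
\]
Here $m(r)>0$ for $r>0$. Indeed, finitely many balls of radius $r/2$ centered in $\Omega_I$ cover $\Omega_I$, each has positive mass, and every $B(x,r)$ contains one of them.

\begin{lem}[Approximate common support]\label{lem:gap}
For every $r>0$,
\[
\|\Delta\|_\infty\le 4Lr+\frac{L\,W_1(\nu,\bar\nu)}{m(r)} .
\]
\end{lem}

\begin{proof}
Let $\psi=v-\bar v$, so that $\bar g(x,y)-g(x,y)=w(x)+\psi(y)$. The choices $y=T(x)$ and $y=\bar T(x)$ give
\[
\Delta(x)\le w(x)+\psi(T(x)),
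\qquad
\Delta(x)\le -w(x)-\psi(\bar T(x)).
\]
Add these inequalities and integrate. Since $\psi$ is $2L$-Lipschitz,
\[
\int_{\Omega_I}\Delta\diff\mu_I\le\frac12\int_{\Omega_O}\psi\diff(\nu-\bar\nu)\le L\,W_1(\nu,\bar\nu).
\]
Finally, $\Delta\ge0$, and $\Delta(x)$ exceeds the $\mu_I$-average of $\Delta$ over $B(x,r)$ by at most $4Lr$.
\end{proof}

\begin{lem}[Telescoping]\label{lem:telescope}
If $a$ and $b$ are joined in $\Omega_I$ by a great-circle arc of length at most $1$, then for every integer $N\ge1$,
\[
|w(b)-w(a)|\le\frac{3L}{N}+N\|\Delta\|_\infty .
\]
\end{lem}

\begin{proof}
Divide the arc into equal parts by points $a=\xi_0,\xi_1,\dots,\xi_N=b$, and consider the shifted differences
\[
s_j:=u(\xi_j)-\bar u(\xi_{j-1}),\qquad 1\le j\le N .
\]
For $1\le j<N$ and $y\in\Omega_O$, the inequalities $g(\xi_{j+1},y)\ge0$ and $\bar g(\xi_{j-1},y)\ge0$ read
\begin{align*}
u(\xi_{j+1})-u(\xi_j)&\le c(\xi_{j+1},y)-c(\xi_j,y)+g(\xi_j,y),\\
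\bar u(\xi_{j-1})-\bar u(\xi_j)&\le c(\xi_{j-1},y)-c(\xi_j,y)+\bar g(\xi_j,y).
\end{align*}
In their sum the cost terms form a second difference, which is at most $L/N^2$ by \eqref{eq:second}. Taking the infimum over $y$ gives
\begin{equation}\label{eq:step}
s_{j+1}-s_j\le \frac{L}{N^2}+\Delta(\xi_j).
\end{equation}
Hence $s_N-s_1\le L/N+N\|\Delta\|_\infty$. Since $u$ and $\bar u$ are $L$-Lipschitz, $s_1$ is within $L/N$ of $w(a)$, and $s_N$ is within $L/N$ of $w(b)$. This proves the bound for $w(b)-w(a)$. Exchanging $a$ and $b$ completes the proof.
\end{proof}

\subsection{Well-posedness}

The following statement contains \cite[Theorem~2.4]{sunzheng}.

\begin{thm}[Stability]\label{thm:main}
Suppose that $\mu_t^k\rightharpoonup\mu_t$. Let $R_{\rho_k}$ and $R_\rho$ be any weak reflectors for the output measures $\mu_O^k$ and $\mu_O$, with $\rho_k(x_0)=\rho(x_0)=1$ at a fixed point $x_0\in\Omega_I$. Then $\rho_k\to\rho$ uniformly on $\Omega_I$, and the Hausdorff distance $d_H(R_{\rho_k},R_\rho)$ tends to $0$.
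\end{thm}

\begin{proof}
Let $w_k$ and $\Delta_k$ belong to the pair $(\rho,\rho_k)$. Weak convergence gives $W_1(\mu_O,\mu_O^k)\to0$ (Lemma~\ref{lem:weak}). Letting $k\to\infty$ and then $r\to0$ in Lemma~\ref{lem:gap}, we obtain $\|\Delta_k\|_\infty\to0$.

Fix $\varepsilon>0$ and a finite set $A\subset U$ such that every point of $\Omega_I$ is within $\varepsilon$ of $A$. Since $U$ is open and connected, some path in $U$ made of finitely many great-circle arcs, each of length at most $1$, has all the points of $A$ among its vertices. The number $M$ of these arcs does not depend on $k$. Given $x\in\Omega_I$, replace $x$ and $x_0$ by nearest points of $A$, and apply Lemma~\ref{lem:telescope} to the arcs between them. As $w_k$ is $2L$-Lipschitz and $w_k(x_0)=0$, this yields
\[
\|w_k\|_\infty\le4L\varepsilon+M\Bigl(\frac{3L}N+N\|\Delta_k\|_\infty\Bigr).
\]
Let $k\to\infty$, then $N\to\infty$, then $\varepsilon\to0$. It follows that $\|w_k\|_\infty\to0$.

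Both logarithmic radii are $L$-Lipschitz and vanish at $x_0$, so they are bounded by $\pi L$. Pairing $\rho_k(x)x$ with $\rho(x)x$ therefore gives
\begin{equation}\label{eq:hausdorff}
d_H(R_{\rho_k},R_\rho)\le\|\rho_k-\rho\|_\infty\le e^{\pi L}\|w_k\|_\infty ,
\end{equation}
and both assertions follow.
\end{proof}

\begin{cor}[Uniqueness]
Two weak reflectors for the same output measure differ by a dilation.
\end{cor}

\begin{proof}
Dilation preserves supporting directions. Normalize both reflectors at $x_0$ and apply Theorem~\ref{thm:main} to a constant sequence.
\end{proof}

\begin{rem}[The GOAS measure]
The GOAS measure of a weak reflector is $(Q\circ T)_\sharp\mu_I=Q_\sharp\mu_O=\mu_t$. Its stability, \cite[Corollary~2.6]{sunzheng}, is thus immediate.
\end{rem}

\begin{rem}[Hypotheses]
In \cite{sunzheng} the source has a density and the output measures are supported in a common compact subset of $\Omega_O$. We used neither assumption.

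Connectedness and $\operatorname{supp}\mu_I=\Omega_I$ spell out the assumption of \cite{sunzheng} that the source is supported on a compact domain. The theorem is false if either is dropped. To see this, let $\mu_I$ have a density and let $\Omega_O=-\Omega_I$. Then $\rho\equiv1$ is a weak reflector for the antipodal image of $\mu_I$. If $\Omega_I$ is a cap and $\mu_I$ vanishes near an interior point $x_1\ne x_0$, then so is $\min\{1,(2-\varepsilon)/(1+x\cdot x_1)\}$ for small $\varepsilon>0$. If $\Omega_I$ consists of two disjoint closed caps, then so is the function equal to $1$ on the cap containing $x_0$ and to $1-\varepsilon$ on the other.
\end{rem}

\section{Wasserstein error analysis}\label{sec:rate}

When the domain and the source are nondegenerate, we can choose $r$ and $N$ explicitly instead of passing to the limit. The targets remain arbitrary, and may be discrete.

\begin{cor}[H\"older stability]\label{cor:rate}
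Assume that every point of $\Omega_I$ is joined to $x_0$ within $\Omega_I$ by at most $M$ great-circle arcs of length at most $1$. Assume also that $m(r)\ge\kappa r^n$ for $0<r\le1$, where $\kappa>0$. If $R_\rho$ and $R_{\bar\rho}$ are weak reflectors for $\nu$ and $\bar\nu$, and $\rho(x_0)=\bar\rho(x_0)=1$, then
\[
\|\log\rho-\log\bar\rho\|_\infty
\le ML\Bigl(11+\frac2\kappa\Bigr)\,W_1(\nu,\bar\nu)^{1/(2n+2)} .
\]
\end{cor}

\begin{proof}
Write $W=W_1(\nu,\bar\nu)$. If $W>1$, use $\|w\|_\infty\le2LM$. Otherwise, take any $r\in(0,1]$ with $r^{n+1}\ge W$. Lemma~\ref{lem:gap} gives $\|\Delta\|_\infty\le L(4+1/\kappa)r$. Lemma~\ref{lem:telescope}, with $N=\lceil r^{-1/2}\rceil\le2r^{-1/2}$, then gives
\[
\|w\|_\infty\le ML(11+2/\kappa)\sqrt r .
\]
Take the infimum over the admissible $r$.
\end{proof}

\begin{rem}[Target discretization]
The assumptions hold with $M=4$ if $\Omega_I$ is a cap and the source has a density bounded below by a positive constant. For the stereographic projection used in \cite{sunzheng}, the map $Q^{-1}$ is $2$-Lipschitz. A discretization $\mu_t^K$ with error $\delta_K=W_p(\mu_t^K,\mu_t)$, $p\ge1$, therefore changes the output measure by at most $2\delta_K$ in $W_1$. By \eqref{eq:hausdorff}, its normalized weak reflector lies within Hausdorff distance $C\delta_K^{1/(2n+2)}$ of the exact one, where $C$ depends only on $L$ and $\kappa$.
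\end{rem}

\section{Conclusion}\label{sec:conclusion}

Stability and uniqueness of far-field reflectors follow from one integration and one telescoping sum. The cost enters the two lemmas only through its Lipschitz bounds and the one-sided bound \eqref{eq:second}. Existence of weak reflectors is a separate, classical matter \cite{caffarelli,wang1996} and plays no part in the argument. We do not claim that the exponent in Corollary~\ref{cor:rate} is optimal.

\appendix
\section{Weak convergence of the output measures}

The next fact is standard (compare \cite[Chapter~6]{villani}). We include its proof so that the argument depends on no cited result.

\begin{lem}\label{lem:weak}
If $\mu_t^k\rightharpoonup\mu_t$, then $W_1(\mu_O,\mu_O^k)\to0$.
\end{lem}

\begin{proof}
Cover $\Omega_O$ by finitely many open balls $B(y_j,r)$ with $y_j\in\Omega_O$, and let $\{\chi_j\}$ be a subordinate continuous partition of unity on $\Omega_O$. Let $\varphi$ be $1$-Lipschitz. After subtracting a constant we have $|\varphi|\le\pi$. Since $|\varphi-\sum_j\varphi(y_j)\chi_j|\le r$,
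\[
W_1(\mu_O,\mu_O^k)\le2r+\pi\sum_j\Bigl|\int_\Omega\chi_j\circ Q^{-1}\diff(\mu_t-\mu_t^k)\Bigr| .
\]
Each $\chi_j\circ Q^{-1}$ is bounded and continuous. Let $k\to\infty$ and then $r\to0$.
\end{proof}

\end{document}
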